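# THE LATTICE OF AN EDMONDS–GILES POLYHEDRON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P$ be a non-empty Edmonds–Giles (submodular flow) polyhedron with integral data, or a face of one. Suppose that the arcs not held at a capacity bound throughout $P$ form $c$ connected components. We prove that for $c\le 2$ the differences of the integer points of $P$ generate every integer vector parallel to $P$. For larger $c$ they generate a sublattice whose index divides $2^{c-2}$. The submodular function is arbitrary. Three components can give index 2, and we determine when they do. The applications concern orientations, generalized polymatroids and packings of dijoins with large denominators.

## 1. INTRODUCTION

Let $P\subseteq\mathbf R^E$ be a non-empty rational polyhedron which is the convex hull of its integer points. Write $L(P)$ for the lattice of all integer vectors parallel to the affine hull of $P$. Write $\Lambda(P)$ for the sublattice generated by the differences of the integer points of $P$. The *index* of $P$ is the order of the finite group $L(P)/\Lambda(P)$. It exceeds 1 exactly when the integer points of $P$ obey a congruence that does not follow from the equations of $P$. Such a congruence can obstruct an integral packing. For perfect matchings these congruences were determined by Lovász [9].

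Edmonds and Giles [3] proved the integrality of the polyhedra now named after them. Frank [4] showed that these polyhedra are projections of intersections of two generalized polymatroids. Neither result controls the index. Indeed, Schrijver's counterexample [11] to the Edmonds–Giles conjecture on packing dijoins rests on a hidden parity condition.

The special role of the prime 2 is known. Guenin and Hwang [6] proved that weighted dijoins have optimal dyadic packings. Hörsch, Imolay, Mizutani, Oki and Schwarcz [7] considered two matroids labelled by an abelian group. They showed that a common base with non-zero label sum can be found efficiently if the group has no element of order two. Otherwise exponentially many oracle calls may be needed.

The question that remains is when a parity condition can arise. The closest earlier result is due to Abdi, Cornuéjols, Liu and Silina. It implies the following.

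**Theorem ([1]).** *Let a digraph have a 2-edge-connected underlying graph. Consider the convex hull of the arc sets whose reversal makes it strongly connected. A proper face of this polytope on which no coordinate is constantly 0 or 1 has index 1.*

Their proof builds an analogue of matching theory for dijoins. It also yields, under a necessary divisibility condition, a lattice basis among the vertices. See Liu and Silina [8] for an efficient construction.

We show that the index statement needs nothing from the submodular function. Only the connectivity of the digraph matters. Call an arc *free* if it is not held at one of its capacity bounds throughout $P$. If the free arcs form at most two components, then every Edmonds–Giles polyhedron with integral data has index 1. If they form $c\ge2$ components, then the index divides $2^{c-2}$, however large the digraph is. We do not extend the statement of [1] on lattice bases.

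Section 3 shows that the capacities of the free arcs can be discarded without changing either lattice. What is left is a base polyhedron with $c$ additional equations, and this is treated in Section 4. Section 5 contains the applications.

## 2. PRELIMINARIES

For a vector $q$ and a set $X$, put $q(X)=\sum_{v\in X}q(v)$. The unit vector of $v$ is $\chi_v$. For vectors $y,z$, the smallest box containing both is $[y,z]$.

A *base polyhedron* is a set
$$B=\{q\in\mathbf R^V:\ q(V)=b(V),\ q(X)\le b(X)\text{ for }X\subseteq V\},$$
where $b:2^V\to\mathbf Z\cup\{\infty\}$ is submodular, $b(\emptyset)=0$ and $b(V)$ is finite. This class is closed under faces, products, negation, integer translations and non-empty intersections with integral boxes. If the inequalities are given only on a crossing family, by an integer function submodular on crossing pairs, then a non-empty solution set is still a base polyhedron. A generalized polymatroid $Q\subseteq\mathbf R^S$, always integral here, yields the base polyhedron $\{(x,-x(S)):x\in Q\}$. For these facts see [4], [5].

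Let $G=(V,E)$ be a digraph. For $x\in\mathbf R^E$, let $\partial x(v)$ be the inflow minus the outflow at $v$. Let $f\le g$ be bounds whose components are integral or infinite. An *Edmonds–Giles polyhedron* is a non-empty set
$$P=\{x\in\mathbf R^E:\ f\le x\le g,\ \partial x\in B\}.$$

**Theorem ([3]).** *An Edmonds–Giles polyhedron is the convex hull of its integer points.*

A face of $P$ is again an Edmonds–Giles polyhedron: replace $B$ by a face and put $f(e)=g(e)$ on some arcs.

An arc $e$ is *frozen* if $x(e)=f(e)$ for all $x\in P$, or if $x(e)=g(e)$ for all $x\in P$. Otherwise it is *free*. The *free components* $K_1,\dots,K_c$ are the vertex sets of the weak components formed by the free arcs. Vertices incident with no free arc are not counted.

Let $p$ be an integer point of $B$. The *tight* sets, those with $p(X)=b(X)$, are closed under union and intersection. An ordered pair $(u,v)$ is a *jump* at $p$ if every tight set containing $v$ contains $u$. We allow $u=v$, so the jumps form a reflexive and transitive relation. The *vector* of the jump $(u,v)$ is $\chi_v-\chi_u$. We use three standard facts (cf. [5]).

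**(J1)** Adding the vector of a jump to $p$ gives a point of $B$.

**(J2)** An integer vector $q$ with $q(V)=0$ and $q(X)\le0$ for all tight $X$ is a sum of jump vectors.

**(J3)** Let $(u_1,v_1),\dots,(u_s,v_s)$ be jumps on $2s$ distinct elements. Suppose that no other pairing of the $u_i$ with the $v_j$ consists of jumps. Then $p+\sum_i(\chi_{v_i}-\chi_{u_i})\in B$.

Fact (J1) follows from integrality. Fact (J2) is the feasibility theorem for uncapacitated flows, since the sets entered by no jump are the tight sets.

For (J3), uniqueness lets us number the pairs so that $(u_i,v_j)$ is not a jump for $i>j$. The smallest tight set containing $v_1,\dots,v_j$ then contains the first $j$ pairs and misses the others. These sets form a chain. The face on which they are all tight is a product over the consecutive differences of the chain. Each of the $s$ jumps stays in this face and changes a different factor, so they can be performed together.

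## 3. REMOVING THE CAPACITIES

The difference of two integer points of $P$ splits into cycles of an auxiliary digraph, but these cycles need not be feasible steps. They become feasible when the starting point is chosen properly.

**Proposition 1.** *Let $y,z$ be integer points of an Edmonds–Giles polyhedron $P$, and let $e$ be an arc with $z(e)>y(e)$. Suppose that $y$ is the only integer point of $P\cap[y,z]$ with value $y(e)$ on $e$. Then $z-y$ is a sum of integer vectors $d$ satisfying $d(e)=1$ and $y+d\in P$.*

**Proof.** By (J2), $\partial z-\partial y$ is a sum of vectors of jumps at $\partial y$. Form a digraph on $V$ as follows. For each $a\in E$, take $|z(a)-y(a)|$ copies of $a$, reversed if $z(a)<y(a)$. For each jump $(u,v)$ in the sum, take an arc from $v$ to $u$. Every vertex has equal in-degree and out-degree, so this digraph splits into simple directed cycles.

The arcs of $G$ on such a cycle define a vector $d\in\{0,\pm1\}^E$, and these vectors add up to $z-y$. The non-zero components of $d$ agree in sign with $z-y$, and $\partial d$ is a sum of jump vectors. Hence $y+\varepsilon d$ belongs to $P_1=P\cap[y,z]$ for small $\varepsilon>0$. Therefore
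$$d=\sum_h\mu_h(h-y),\qquad \mu_h\ge0,$$
where $h$ runs through the vertices of $P_1$ other than $y$.

The polytope $P_1$ is an Edmonds–Giles polyhedron, so these vertices are integral. By the hypothesis, each satisfies $h(e)\ge y(e)+1$. Consequently
$$\sum_h\mu_h\le d(e)\in\{0,1\}.$$
If $d(e)=0$, then $d=0$. If $d(e)=1$, then $y+d$ is a convex combination of points of $P_1$. ∎

Let $P^*$ arise from $P$ by fixing every frozen arc at its value and deleting both bounds of every free arc.

**Proposition 2.** $L(P^*)=L(P)$ *and* $\Lambda(P^*)=\Lambda(P)$.

**Proof.** Fixing the frozen arcs does not change $P$. A relative interior point of $P$ satisfies all bounds of free arcs strictly. So $P$ and $P^*$ coincide near this point, and their affine hulls agree.

For the second equality, delete the bounds one at a time. A bound satisfied strictly by some point keeps this property as the polyhedron grows. By symmetry it suffices to consider a finite upper bound $g(e)$ that is not attained by every point of $P$. Let $P'$ be obtained by deleting it.

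Let $z\in P'$ be integral with $z(e)>g(e)$. Since $P$ is the convex hull of its integer points, there are integer points $y\in P'$ with $y(e)<g(e)$. Choose one minimizing $\|z-y\|_1$. Any other point of $[y,z]$ is closer to $z$, so Proposition 1 applies to $P'$.

The point $y$ and all the resulting points $y+d$ have value at most $g(e)$ on $e$. They therefore belong to $P$, and $z-y\in\Lambda(P)$. Thus every integer point of $P'$ is congruent modulo $\Lambda(P)$ to an integer point of $P$. ∎

Fix an integer point $x_0\in P$, put $p=\partial x_0$, and define
$$R=\{q\in B:\ q(K_i)=p(K_i)\ (i=1,\dots,c),\ \ q(v)=p(v)\ (v\notin K_1\cup\dots\cup K_c)\}.$$

**Proposition 3.** *The map $\partial$ induces an isomorphism $L(P)/\Lambda(P)\cong L(R)/\Lambda(R)$.*

**Proof.** Suppose that a vector has sum zero on each $K_i$ and vanishes elsewhere. Then it equals $\partial d$ for some $d$ supported on the free arcs. If the vector is integral, then $d$ can be chosen integral.

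Hence $\partial$ maps $P^*$ onto $R$, integer points onto integer points, and $L(P^*)$ onto $L(R)$. The kernel of the last map consists of the integer circulations on the free arcs. These lie in $\Lambda(P^*)$, because the free arcs have no bounds in $P^*$. Proposition 2 completes the proof. ∎

## 4. THE LATTICE THEOREM

We now study $R$. Intersect $B$ with the equations $q(v)=p(v)$ that occur in the definition of $R$, and discard these coordinates. We may then assume that $K_1,\dots,K_c$ partition $V$. Write $\Lambda=\Lambda(R)$.

Define a digraph $\Delta$ on the nodes $1,\dots,c$. Each jump $(u,v)$ at $p$ with $u\in K_i$ and $v\in K_j$ is an arc from $i$ to $j$. Loops and parallel arcs are kept. Paths and cycles of $\Delta$ are directed and simple, and loops count as cycles.

At each of its nodes $i$, a cycle $C$ has an *entry* $v_i\in K_i$, where the incoming jump ends. It also has an *exit* $u_i\in K_i$, where the outgoing jump starts. The sum of its jump vectors is
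$$\vec C=\sum_{i\in C}(\chi_{v_i}-\chi_{u_i}).$$

The vectors $\vec C$ generate $L(R)$. Indeed, each lies in the cone of feasible directions of $R$ at $p$. Conversely, by (J2), an integer vector of this cone is a sum of jump vectors. These jumps form a circulation in $\Delta$, so the vector is a sum of cycle vectors. Finally, every member of $L(R)$ is the difference of two integer vectors of the cone.

A *rearrangement* of $C$ is a permutation $\sigma$ of its nodes, different from the successor map of $C$, such that every $(u_i,v_{\sigma(i)})$ is a jump. It splits the nodes of $C$ into one or more disjoint cycles with the same entries and exits. Their vectors add up to $\vec C$.

A path $j_1,\dots,j_s$ is *taut* if $\Delta$ has no arc from $j_a$ to $j_b$ with $b>a+1$. Among the nodes of a taut path one can advance only one step at a time. Hence, in the subdigraph induced by these nodes:

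- every path starting at $j_1$ has the form $j_1,\dots,j_r$;
- every path ending at $j_s$ has the form $j_r,\dots,j_s$;
- every cycle runs through an interval $j_a,\dots,j_b$ in order and returns to $j_a$.

**Proposition 4.**

(a) *If a cycle $C$ has no rearrangement, then $\vec C\in\Lambda$.*

(b) *If all nodes of a cycle $C$ lie on a taut path, then $\vec C\in\Lambda$.*

(c) *The vectors of two parallel arcs within a strong component of $\Delta$ are congruent modulo $\Lambda$.*

**Proof.** (a) For a loop, use (J1). Suppose that a longer cycle has $u_i=v_i$ at some node. By transitivity we can bypass this node and cover it by the jump $(u_i,u_i)$, which is a rearrangement. So all entries and exits are distinct, and (J3) gives $p+\vec C\in R$.

(b) Use induction on the length of $C$. By (a) we may assume that there is a rearrangement. The nodes of $C$ can be traversed by a cycle in only one order. The rearrangement therefore consists of at least two shorter cycles, and the induction hypothesis applies to them.

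(c) Close both arcs into cycles by the same shortest return path. This path is taut, so (b) applies to both cycles. ∎

For a set $U$ of nodes, let $L_U$ be the lattice generated by $\Lambda$ and the vectors of the cycles of $\Delta[U]$. In the next proof we examine a shortest offending cycle and its second pairing. This device is also used in [7].

**Proposition 5.** *Let $U$ be a non-empty proper subset of a strong component of $\Delta$, with $\Delta[U]$ strongly connected. Then there is a larger set $U'\supset U$ such that $\Delta[U']$ is strongly connected and $L_U$ has index at most 2 in $L_{U'}$. If $|U|=1$, then $U'$ can be chosen with $L_{U'}=L_U$.*

**Proof.** Choose a path $k_1,\dots,k_m$ outside $U$ with an arc from $U$ to $k_1$ and an arc from $k_m$ to $U$. Take $m\ge1$ as small as possible. Call this path the *ear*, and obtain $U'$ by adding its nodes to $U$.

By minimality the ear is taut. Moreover, arcs from $U$ enter it only at $k_1$, and arcs to $U$ leave it only at $k_m$. A cycle inside $U$ or inside the ear has its vector in $L_U$, by definition or by Proposition 4(b). Every other cycle of $\Delta[U']$ traverses the whole ear in order and then a path in $U$. By Proposition 4(c), we need only consider those using one fixed jump from $k_a$ to $k_{a+1}$ for each $a$. Call them *through cycles*. A rearrangement of a through cycle contains at most one through cycle, and its other cycles have their vectors in $L_U$.

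Suppose that a through cycle enters the ear by the jump $\alpha$ and leaves it by the jump $\beta$. In the strongly connected digraph $\Delta[U]$, every integer circulation is an integer combination of cycles. Hence the vector of the through cycle, taken modulo $L_U$, depends only on $\alpha$ and $\beta$. Denote this class by $\langle\alpha,\beta\rangle$. For the same reason,
$$\langle\alpha,\beta\rangle+\langle\alpha',\beta'\rangle=\langle\alpha,\beta'\rangle+\langle\alpha',\beta\rangle. \tag{1}$$

Fix $v\in K_{k_1}$ at which some jump from $U$ ends. Fix $u\in K_{k_m}$ at which some jump to $U$ starts. A through cycle is *special* if its entry at $k_1$ is $v$ and its exit at $k_m$ is $u$.

*Step 1. The lattice $L_{U'}$ is generated by $L_U$ and the vectors of the special cycles.*

Given $\alpha$, choose a shortest through cycle that uses $\alpha$ and has exit $u$ at $k_m$. Let $\beta'$ be the jump by which it leaves the ear. Its path $j_1,\dots,j_s$ in $U$ is taut, and no jump starting at $u$ enters any of the nodes $j_2,\dots,j_s$.

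We claim that every through cycle with exit $u$ and these two properties has its vector in $L_U$. Use induction on $s$. If there is no rearrangement, apply Proposition 4(a). Otherwise consider a rearrangement. Its through cycle, if it has one, must continue from $u$ to $j_1$, so it follows $j_1,\dots,j_r$ for some $r$. Here $r<s$, because a rearrangement differs from the successor map. This cycle has the same two properties, and the claim follows.

Thus $\langle\alpha,\beta'\rangle=0$. Symmetrically, for every $\beta$ there is a jump $\alpha'$ ending at $v$ with $\langle\alpha',\beta\rangle=0$. Now (1) gives $\langle\alpha,\beta\rangle=-\langle\alpha',\beta'\rangle$. Since $\langle\alpha',\beta'\rangle$ is the class of a special cycle, Step 1 is proved.

Let $w$ be the sum of $\chi_{v_i}-\chi_{u_i}$ over the nodes of the ear in a special cycle. This vector is the same for all special cycles.

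*Step 2. Let $H$ be a subgroup of $\mathbf Z^V$ containing $L_U$. If some special cycle has its vector outside $H$, then $w\notin H$ and $2w\in H$.*

Choose such a cycle $C$ with the fewest nodes. Its path $j_1,\dots,j_s$ in $U$ is taut, since a shortcut would not change its class modulo $L_U$. By Proposition 4(a), $C$ has a rearrangement. Some cycle $C'$ of the rearrangement has its vector outside $H$. Then $C'$ is special, and by minimality it contains all nodes of $C$.

So $C'$ traverses $j_1,\dots,j_s$ in a different order. Cut its path in $U$ into maximal runs of the form $j_a,j_{a+1},\dots,j_b$. By tautness, each step between two runs goes backwards. Hence $j_1,\dots,j_s$ splits into consecutive intervals $I_1,\dots,I_t$ with $t\ge2$, and $C'$ visits them in the order $I_t,\dots,I_1$.

Put $z_a=\sum_{i\in I_a}(\chi_{v_i}-\chi_{u_i})$, so that
$$\vec C=w+z_1+\dots+z_t.$$
The cycle $C$ passes from $I_a$ to $I_{a+1}$, and $C'$ passes from $I_{a+1}$ to $I_a$. These two intervals therefore form a cycle in $U$, and
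$$z_a+z_{a+1}\in L_U\qquad(1\le a<t). \tag{2}$$
In the same way, the ear forms a special cycle with $I_1$ and another with $I_t$. Both are shorter than $C$, so
$$w+z_1\in H,\qquad w+z_t\in H. \tag{3}$$

If $t$ were odd, (2) would give $\vec C\equiv w+z_1$ modulo $L_U$. Then (3) would put $\vec C$ in $H$. So $t$ is even. Now (2) gives $\vec C\equiv w$ and $z_1+z_t\equiv0$ modulo $L_U$. The first relation shows that $w\notin H$. The second, together with (3), shows that $2w\in H$. Step 2 is proved.

Suppose that $L_{U'}\ne L_U$. By Step 1, we can apply Step 2 with $H=L_U$, and so $2w\in L_U$. Step 2 with $H=L_U+\mathbf Zw$ shows that this group contains the vectors of all special cycles. It therefore contains $L_{U'}$, and the index is 2.

Finally, the proof of Step 2 produced two disjoint non-empty intervals in $U$. So $L_{U'}\neq L_U$ is impossible when $|U|=1$. ∎

**Theorem.** *Let $P$ be an Edmonds–Giles polyhedron with integral data and $c$ free components. If $c\le2$, then $\Lambda(P)=L(P)$. If $c\ge2$, then the index of $P$ divides $2^{c-2}$.*

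**Proof.** If $c=0$, then $P$ is a point. Otherwise, by Proposition 3, it suffices to consider $R$.

Let $D$ be a strong component of $\Delta$. For a single node $U$ we have $L_U=\Lambda$. Grow $U$ to $D$ by Proposition 5. This takes at most $|D|-1$ steps. The first step leaves the lattice unchanged, and each later step has index 1 or 2. Hence the order of $L_D/\Lambda$ divides $2^{\max(|D|-2,\,0)}$.

Every cycle lies in a strong component. So $L(R)/\Lambda$ is a quotient of the direct sum of the groups $L_D/\Lambda$. The exponents $\max(|D|-2,0)$ add up to at most $\max(c-2,0)$. ∎

**Example.** The following well-known polytope shows that three components can give index 2. Let $u_1,u_2,u_3$ be the edges of a star in the complete graph on four vertices, and let $v_i$ be the edge opposite $u_i$. Let $B$ be the spanning tree polytope, translated so that this star is the origin. Let $G$ consist of the three arcs $u_iv_i$, with bounds 0 and 1. Then $P$ is the tetrahedron
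$$T=\operatorname{conv}\{(0,0,0),(1,1,0),(1,0,1),(0,1,1)\},$$
which has index 2.

Now take $m$ copies, identify their vertices $u_1$, and use the Minkowski sum of their base polyhedra. Within each copy, the coordinate at $u_1$ is determined by the other five. The resulting polyhedron is therefore $T^m$. It has $c=2m+1$ and index $2^m$, so exponential growth in $c$ cannot be avoided.

With three components, this tetrahedron is the only obstruction.

**Proposition 6.** *Let $c=3$. Then $P$ has index 2 if and only if there are sets $A_i\subseteq K_i$ such that*
$$x\mapsto(\partial x(A_1),\partial x(A_2),\partial x(A_3))$$
*maps $P$ onto an integer translate of $T$.*

**Proof.** Translate $R$ so that $p=0$. For any sets $A_i\subseteq K_i$, put $\varphi(q)=(q(A_1),q(A_2),q(A_3))$.

On each $K_i$ choose an oriented tree, not necessarily a subgraph of $G$. If both $A_i$ and $K_i-A_i$ are non-empty, let exactly one arc join them, directed into $A_i$. The boundary map identifies $R$, and its integer points, with an Edmonds–Giles polyhedron on this forest. Each component of $\varphi$ becomes a coordinate or is zero. Consequently $\varphi(R)$ meets every integral box in an integral polyhedron. Also, for each positive integer $m$, every integer point of $\varphi(mR)$ is the image of an integer point of $mR$.

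Suppose that $P$ maps onto a translate of $T$. Then $\varphi(R)$ is three-dimensional. For large $m$, the set $\varphi(mR)$ contains two integer points differing by a unit vector. So $\varphi(L(R))$ contains a vector with odd coordinate sum. But $\Lambda(R)=\partial\Lambda(P)$, so $\varphi(\Lambda(R))$ contains no such vector. The index exceeds 1, and by the Theorem it equals 2.

Conversely, suppose that the index is 2. The lattice $L(R)$ is a direct summand of $\mathbf Z^V$. So the non-zero homomorphism $L(R)\to\mathbf Z_2$ with kernel $\Lambda(R)$ has the form $q\mapsto q(A)\bmod2$ for some $A\subseteq V$. Put $A_i=A\cap K_i$. All integer points of $\varphi(R)$ have even coordinate sum, while some integer vector parallel to $\varphi(R)$ has odd sum. Integral polyhedra of dimension at most two have index 1, so $\varphi(R)$ is three-dimensional.

Take an integral unit cube whose intersection with $\varphi(R)$ is three-dimensional. This intersection must be the convex hull of the four even vertices of the cube. It meets each facet of the cube in a segment only. Hence the interior of $\varphi(R)$ does not meet the boundary of the cube, and $\varphi(R)$ equals this tetrahedron.

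The image of $P$ is an integral subpolytope of the same dimension, so it is the whole tetrahedron. After replacing $A_1$ by $K_1-A_1$ if necessary, it is a translate of $T$. ∎

## 5. APPLICATIONS

We begin with orientations. Let $\varrho(X)$ be the number of arcs of $G$ entering $X$. Let $h$ be an integer function on a crossing family, supermodular on crossing pairs. Reversing the arc set with incidence vector $x$ gives every member $X$ in-degree at least $h(X)$ exactly when
$$\partial x(X)\le\varrho(X)-h(X)$$
for all members $X$. Together with $0\le x\le1$, these inequalities define an Edmonds–Giles polyhedron whenever they are feasible. The Theorem gives the following.

**Corollary 1.** *If $G$ is weakly connected, then every non-empty face of this polytope on which no coordinate is constantly 0 or 1 has index 1.*

Taking $h\equiv1$ on the non-empty proper subsets of $V$ gives the statement from [1] quoted in the introduction. Taking $h\equiv\ell$ extends it to $\ell$-arc-connected orientations.

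Next we turn to decompositions.

**Corollary 2.** *Let $P$ be an Edmonds–Giles polyhedron, $k$ a positive integer and $x$ an integer point of $kP$. Suppose that the arcs with $kf(e)<x(e)<kg(e)$ form at most two components. Then, for every sufficiently large integer $N$, the vector $Nx$ is the sum of $Nk$ integer points of $P$.*

**Proof.** Let $F$ be the face containing $x/k$ in its relative interior. Its free arcs are the arcs in the hypothesis, so $\Lambda(F)=L(F)$. Choose integer points $y_0,\dots,y_m$ of $F$ whose differences generate $L(F)$. After adding further points to the list, we may write
$$x/k=\sum_j\mu_jy_j,\qquad \mu_j>0,\qquad\sum_j\mu_j=1.$$

Put
$$a_j=\lfloor Nk\mu_j\rfloor,\qquad r=Nx-\sum_ja_jy_j,\qquad s=Nk-\sum_ja_j.$$
The vector $r-sy_0$ is integral and parallel to $F$. Hence there are integers $n_j$ with $r=\sum_jn_jy_j$ and $s=\sum_jn_j$.

Only finitely many pairs $(r,s)$ occur as $N$ varies, so the $n_j$ can be chosen bounded. For large $N$, all the multiplicities $a_j+n_j$ are non-negative, and they give the required sum. ∎

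A *dicut* is the set of arcs leaving a non-empty proper vertex set that no arc enters. A *dijoin* is a set of arcs meeting every dicut.

**Corollary 3.** *Let $w$ be a non-negative integer weighting of the arcs of a digraph, and let $\tau$ be a positive integer. Suppose that every dicut has weight at least $\tau$, and that the arcs of positive weight form at most two components. Then, for every sufficiently large $N$, there are $N\tau$ dijoins, repetitions allowed, using each arc $e$ at most $Nw(e)$ times.*

**Proof.** Let $P$ be defined by $x\ge0$ and $\partial x(X)\le-1$ for all non-empty proper sets $X$ entered by no arc. Then $w\in\tau P$. Apply Corollary 2 and take the supports of the summands. ∎

The number two is best possible. In Schrijver's example [11] the arcs of positive weight form three paths, and the conclusion fails for every odd $N$. Chudnovsky, Edwards, Kim, Scott and Seymour [2] proposed, for $\tau=2$, that connectivity of the positive arcs rules out such examples. Corollary 3 shows that it rules out all congruence obstructions, for every $\tau$. For $w\equiv1$ the corollary also follows from [1]. The assertion with $w\equiv1$ and $N=1$ is Woodall's conjecture [12], which we do not prove.

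Finally we return to generalized polymatroids. Part (a) below concerns the bounds in McDiarmid's theorem [10].

**Corollary 4.** *Let all bounds below be integral or infinite.*

(a) *Let $Q_1,Q_2\subseteq\mathbf R^S$ be generalized polymatroids. Impose bounds on the coordinates and on $x(S)$ that some point of $Q_1\cap Q_2$ satisfies strictly. Then $\Lambda(Q_1\cap Q_2)$ does not change.*

(b) *Let $Q\subseteq\mathbf R^S$ be a generalized polymatroid and $\mathcal L$ a laminar family of non-empty sets. Suppose that*
$$P=\{x\in Q:\ \alpha_X\le x(X)\le\beta_X\text{ for }X\in\mathcal L\}$$
*is non-empty, and that exactly $r$ members of $\mathcal L$ have a bound attained throughout $P$. Then the index of $P$ divides $2^{\max(r-1,\,0)}$.*

**Proof.** (a) Let $B_1,B_2$ be the corresponding base polyhedra, placed on two disjoint copies of $S+s$. Join each element of the second copy to its twin in the first by an arc. With $B=B_1\times(-B_2)$, the feasible flows are the vectors $(x,-x(S))$ for $x\in Q_1\cap Q_2$. The bounds are capacities of free arcs, so Proposition 2 applies.

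(b) Add $S$ and the singletons to $\mathcal L$, with infinite bounds, if they are missing. Represent $\mathcal L$ by a tree directed away from $S$, and add an arc from a new vertex $s$ to $S$. Let the arc entering $X$ carry $x(X)$, with capacities $\alpha_X$ and $\beta_X$.

The boundary of this flow is $x$ on the leaves, $-x(S)$ at $s$ and zero elsewhere. This identifies $P$, and its integer points, with an Edmonds–Giles polyhedron on a tree with $r$ frozen arcs. There are at most $r+1$ free components, and the Theorem applies. ∎

Two questions are left open. For $c\ge2$, the largest index possible with $c$ free components lies between $2^{\lfloor(c-1)/2\rfloor}$ and $2^{c-2}$. These bounds agree for $c\le3$, and we do not know the value for larger $c$. It also remains to decide whether, for $c\le2$, some $\dim P+1$ integer points already have differences generating $L(P)$. This would extend the basis theorem of [1] to arbitrary submodular functions.
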